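\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{cond}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{note}{Note}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\sd}{\mathrm{sd}}

\title{\bf Data-Adaptive Control of the False Discovery Rate in Multi-Way
Classified Hypotheses under Positive Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized grouped Benjamini--Hochberg procedure of Nandi and Sarkar (2021)
handles hierarchical, simultaneous and overlapping classifications of hypotheses.
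Its oracle form controls the False Discovery Rate (FDR) under positive regression
dependence (PRDS), but its data-adaptive form was shown to do so only under
independence. We obtain finite-sample FDR control with data-adaptive weights
under PRDS, allowing every pair of p-values to be dependent. The corrections
needed involve only bivariate distributions. For a single group, our correction
attains the exact limit of adaptation among all testing procedures. A second,
randomized procedure estimates the full oracle weights. It rejects everything
the oracle rejects at a slightly smaller level, and the loss of level has the
optimal order among weighted procedures based on group counts. For one-sided
normal tests with known variances and unknown non-negative correlations, four
replicates suffice to calibrate both procedures from the data.
\end{abstract}

\section{Introduction}

Hypotheses in a large study are often classified in several ways at once. In
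electroencephalography (EEG), a hypothesis belongs to an electrode, the electrode
belongs to one or two brain regions, and a second classification may cut across
the first. Signals tend to concentrate in some of these groups, which makes it
profitable to weight the p-values. The proximity that defines the groups also
makes the p-values dependent.

Nandi and Sarkar (2021) encode such structures in a weighted version of the
procedure of Benjamini and Hochberg (1995), called the Gen-GBH. Its oracle form
uses the proportion of true nulls in every group, and controls the FDR when the
p-values are Positively Regression Dependent on the Subset (PRDS) of null
p-values (their Theorem 5). Its data-adaptive form, the DA-Gen-GBH, controls the
FDR when the p-values are independent (their Theorem 6). Two gaps separate these
theorems. The procedure one can actually run needs the stronger assumption. It
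also does not estimate the oracle weights: it gives each group a fixed share of
the error level, whereas the oracle gives larger shares to groups with more
signals.

This article addresses both gaps. With fixed shares, we show that under PRDS it
is enough to enlarge each estimated number of true nulls by an explicit multiple
of a standard deviation, and that for a single group no procedure can do better.
Estimated shares are harder, because they are not monotone in the p-values.
Substituting estimates into the oracle weights can nearly double the FDR under
arbitrarily weak positive dependence. We show that rounding the estimates to a
randomly shifted grid restores control, at a cost that vanishes with the average
correlation.

Section 2 reviews related work and gives the basic lemma. Section 3 presents the
procedures, their guarantees and the lower bounds. Section 4 evaluates the
bounds in examples, and Section 5 concludes. Proofs are in the Appendix.

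\section{Existing research and our contributions}

\subsection{Data-adaptive weights under independence and dependence}

Under independence, finite-sample control with an estimated null proportion is
due to Storey et al.\ (2004); see also Sarkar (2008). Estimated weights are
treated by Nandi et al.\ (2021), Ignatiadis and Huber (2021) and, with recent
refinements, Ignatiadis et al.\ (2026). The grouped procedures of Hu et al.\
(2010) and Durand (2019) allow weak dependence, but control the FDR only
asymptotically.

Under PRDS, Blanchard and Roquain (2009) gave two-stage procedures, which are
often conservative, and He and Sarkar (2013) improved them using pairwise
correlations. Goeman (2026) uniformly improves the unweighted BH procedure.
Li and Barber (2019) and Zhang and Chen (2019) bound the FDR of procedures with
estimated weights in certain Gaussian models, by quantities exceeding the nominal
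level. Fithian and Lei (2022) calibrate to a known dependence model. Nguyen and
Fithian (2025) use a known dependency graph, without estimating weights. Oh
(2026) learns weights from independent data and certifies PRDS from reference
observations or residuals.

\subsection{Our contribution in comparison with the closest methods}

The closest results are those of Heesen and Janssen (2015, Theorem 6.3) and Guo
and Sarkar (2020). For a single family made of independent blocks, they replace
the constant $1$ in Storey's estimate by a constant governed by the block size.
The former assume a reverse martingale property, and the latter use a two-stage
procedure on block p-values. Neither allows adaptation when all pairs are
dependent. Already for autoregressive dependence, MacDonald et al.\ (2019)
mention finite-sample control as something suggested only by simulation.

Our results need no independent blocks. Theorem \ref{t1} contains Theorem 6 of
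Nandi and Sarkar (2021) as a special case. Theorems \ref{t2} and \ref{t3} identify
the exact price of adaptation in terms of the average correlation. Theorems
\ref{t4}--\ref{t6} treat the oracle weights, and Theorem \ref{t7} removes the
need to know the correlations in a normal model.

Several tools are borrowed. Lemma \ref{l1} extends the telescoping argument of
Benjamini and Yekutieli (2001) and Blanchard and Roquain (2008). Making a function
monotone by adding a monotone one is a device of Newman (1980) for associated
variables. Our passage to the event $P_i>\lambda$ follows Lemma 1 of Nandi et al.\
(2021), and the proof of Theorem \ref{t2} resembles that of Cantelli's
inequality. Randomly shifted grids are used to stabilize estimates by
Impagliazzo et al.\ (2022).

\subsection{Preliminaries}

Let $\bP=(P_1,\ldots,P_N)$ be the p-values and $I^0$ the set of true nulls. The
FDR is the expectation of the false discovery proportion $V/\max(R,1)$, where $R$
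counts all rejections and $V$ the false ones. Fix $\alpha,\lambda\in(0,1)$.
Monotonicity of a function of $\bP$ is meant coordinatewise. The following are the
assumptions of the oracle theorem of Nandi and Sarkar (2021), with PRDS in its
weaker form. They are in force throughout.

\begin{assump}\label{a1}
$P_i\sim\mathrm{Uniform}(0,1)$ for each $i\in I^0$.
\end{assump}

\begin{assump}\label{a2}
For each $i\in I^0$ and each bounded non-decreasing function $\phi$ of $\bP$,
$E_{i,x}\phi:=E(\phi\mid P_i\le x)$ is non-decreasing in $x>0$.
\end{assump}

Write $E_i^+\phi=E(\phi\mid P_i>\lambda)$. Since
$E\phi=\lambda E_{i,\lambda}\phi+(1-\lambda)E_i^+\phi$, every such $\phi$ satisfies
\begin{equation}\label{order}
E_{i,x}\phi\le E\phi\le E_i^+\phi .
\end{equation}
Put $B_j=\one(P_j>\lambda)$. For $i\in I^0$ and any $j$, the coefficient
\[
\delta_{ij}(t)=\Pr(P_j>\lambda\mid P_i>\lambda)-\Pr(P_j>\lambda\mid P_i\le t)
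\]
lies in $[0,1]$ by (\ref{order}), and depends only on the law of $(P_i,P_j)$.

\subsubsection{The classification}
There are $S$ simultaneous classifications, each a hierarchy of at most $L$
levels whose groups may overlap. Let $\cG_s$ be the groups at the last level of
classification $s$; they cover all $N$ hypotheses. Let $\cG$ collect these
\emph{terminal} groups over all $s$, and let $\cH$ collect the groups at all
levels, including the whole set. Group $h$ has index set $I_h$ of size $n_h$,
true nulls $I_h^0$, and null proportion $\pi_h^0=|I_h^0|/n_h$. Set
\[
A_h=\sum_{j\in I_h}B_j,\qquad A_h^0=\sum_{j\in I_h^0}B_j,\qquad
\hat\pi_h=\frac{A_h}{(1-\lambda)n_h}.
\]
Then $E\hat\pi_h\ge\pi_h^0$. A sum over $g\ni i$ runs over the terminal groups
containing $i$.

\subsubsection{The weighted BH procedure}
We work with the reciprocals $a_i=1/W_i$ of the weights of Nandi and Sarkar (2021).

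\begin{defn}[Weighted BH]
Given $a_1,\ldots,a_N>0$, let $R$ be the largest integer $r\ge0$ such that at
least $r$ p-values satisfy $P_i\le\alpha a_ir/N$. The weighted BH at level
$\alpha$ rejects $H_i$ if $P_i\le T_i:=\alpha a_i\max(R,1)/N$.
\end{defn}

It makes exactly $R$ rejections. The rejection set grows when the p-values
decrease or the products $\alpha a_i$ increase. Moreover,
\begin{equation}\label{fdr}
\FDR=\frac{\alpha}{N}\sum_{i\in I^0}E\left[\frac{a_i\one(P_i\le T_i)}{T_i}\right].
\end{equation}
All our upper bounds come from the following lemma.

\begin{lemma}\label{l1}
Let $i\in I^0$. Let $\phi\ge0$ and $\Lambda$ be bounded functions of $\bP$, and let
$T$ be a function of $\bP$ taking finitely many values, all at least $t>0$. If
$\Lambda+\phi\one(T\le x)$ is non-decreasing in $\bP$ for every $x\ge0$, then
\[
E\left[\frac{\phi\one(P_i\le T)}{T}\right]\le E(\phi+\Lambda)-E_{i,t}\Lambda .
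\]
In particular, if $\phi$ and $T$ are non-increasing, the left side is at most
$E_{i,t}\phi$.
\end{lemma}

Taking $\phi$ constant recovers the known fact that non-random $a_i$ with
$\sum_{i\in I^0}a_i\le N$ give $\FDR\le\alpha$.

\section{Proposed multiple testing methodologies}

\subsection{Fixed shares of the error level}

\subsubsection{The procedure and its FDR}
Give each $g\in\cG$ a share $\gamma_g>0$, with $\sum_g\gamma_g=1$, and write
$\alpha_g=\alpha\gamma_g$.

\begin{defn}[Corrected DA-Gen-GBH]\label{d2}
Choose offsets $c_g>0$ and floors $b_g\in[c_g,n_g+c_g]$. The procedure is the
level $\alpha$ weighted BH with
\[
a_i=\sum_{g\ni i}\frac{N\gamma_g}{\hat n_g},\qquad
\hat n_g=\frac{\max(A_g+c_g,\,b_g)}{1-\lambda}.
\]
\end{defn}

The choice $b_g=c_g$ means that there is no floor. The original DA-Gen-GBH has
$b_g=c_g=1$. Indeed, let $m_1,m_2,\ldots$ be the numbers of subgroups at the
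successive splits leading to $g$. Unwinding the recursion of Nandi and Sarkar
(2021) along that branch gives the group weight $\hat n_g\prod_l m_l/N$ and a
normalizing factor equal to one. This corresponds to
$\gamma_g=1/(S\prod_lm_l)$.

\begin{thm}\label{t1}
For $i\in I_g^0$, let $J_{gi}\subseteq I_g^0$ be any set with at most $c_g$
elements, and put
\[
t_g=\frac{\alpha_g(1-\lambda)}{n_g+c_g},\qquad
D_g=\sum_{i\in I_g^0}\ \sum_{j\in I_g^0\setminus J_{gi}}\delta_{ij}(t_g).
\]
The Corrected DA-Gen-GBH satisfies
\[
\FDR\le\sum_{g\in\cG}\alpha_g\left\{1+\frac{(1-\lambda)D_g}{b_g^2}\right\}.
\]
In particular, the original DA-Gen-GBH controls the FDR at level $\alpha$ under
PRDS whenever the null p-values within each terminal group are pairwise
uncorrelated.
\end{thm}

\begin{note}\rm
The procedure does not use the sets $J_{gi}$. Dependence involving false nulls,
or hypotheses that share no terminal group, costs nothing. With a floor
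proportional to $n_g$, the excess over $\alpha$ is of the order of the average of
the $\delta_{ij}$. The case $D_g=0$ is a PRDS counterpart of the block-size
correction of Heesen and Janssen (2015) and Guo and Sarkar (2020).
\end{note}

The next theorem needs only the variance of the null count,
\[
\sigma_g^2=\mathrm{Var}(A_g^0)
=\lambda(1-\lambda)\sum_{i,j\in I_g^0}\mathrm{corr}(B_i,B_j).
\]

\begin{thm}\label{t2}
The Corrected DA-Gen-GBH controls the FDR at level $\alpha$ in each of the
following cases.
\begin{enumerate}
\item[(a)] $c_g\ge\sigma_g\sqrt{(1-\alpha_g)/\alpha_g}$ for all $g\in\cG$.
\item[(b)] There are no floors, the vector of offsets is random and independent
of $\bP$, and $E(\sigma_g^2/c_g^2)\le\alpha_g$ for all $g\in\cG$.
\end{enumerate}
\end{thm}

\subsubsection{Optimality of the correction}
Consider a single group. For $\tau>0$, let $\mathcal P_N(\tau)$ be the class of
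models satisfying Assumptions \ref{a1} and \ref{a2} with
$\sd(A^0)\le\tau(1-\lambda)N$. Put
\[
\kappa=\tau\sqrt{(1-\alpha)/\alpha}.
\]
By Theorem \ref{t2}(a), the BH procedure at the random level
$\alpha/(\hat\pi+\kappa)$ controls the FDR at level $\alpha$ on
$\mathcal P_N(\tau)$. Suppose the p-values are in fact i.i.d.\ with a density equal
to $\pi$ on $(\lambda,1]$, as in a two-groups model with null proportion $\pi$ and
no signals above $\lambda$. Then this level tends to $\alpha/(\pi+\kappa)$, which
exceeds $\alpha$ exactly when $1-\pi>\kappa$. No procedure can lower this
threshold.

\begin{thm}\label{t3}
Let $\alpha<\lambda$, and let $\pi\in(0,1)$ satisfy $1-\pi<\kappa$. For every
$\alpha'\in(\alpha,1)$ there is a non-increasing density $f$, equal to $\pi$ on
$(\lambda,1]$, such that for i.i.d.\ p-values from $f$:
\begin{enumerate}
\item[(a)] the BH procedure at level $\alpha'$ rejects at least a fixed positive
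fraction of the hypotheses with probability tending to one;
\item[(b)] every procedure, randomized or not, with $\FDR\le\alpha$ on
$\mathcal P_N(\tau)$ rejects nothing with probability bounded away from zero for
all large $N$.
\end{enumerate}
\end{thm}

In particular, when $\kappa\le1$ the constant in Theorem \ref{t2}(a) cannot be
reduced: to rule out $\kappa'<\kappa$, take $\kappa'<1-\pi<\kappa$. The theorem also
shows that some information on the strength of dependence is indispensable.

\subsection{Estimated shares of the error level}

\subsubsection{The procedure and its FDR}
Let $\mathcal X=[0,1/(1-\lambda)]^{\cH}$ be the range of
$\hat{\bpi}=(\hat\pi_h)_{h\in\cH}$. We allow any weighting rule of the following
kind, monotone or not.

\begin{cond}\label{c1}
The rule is $a_i(\bx)=\sum_{g\ni i}u_g(\bx)$ with measurable $u_g\ge0$, and there
are constants $\underline a,\overline a>0$ such that, for all $\bx\in\mathcal X$
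and all $i$,
\[
\sum_{g\in\cG}n_gx_gu_g(\bx)\le N,\qquad \underline a\le a_i(\bx)\le\overline a .
\]
\end{cond}

Measure the dependence by $\xi=\min(\xi_1,\xi_2)$, where
\[
\xi_1=\sum_{h\in\cH}\sd(\hat\pi_h),\qquad
\xi_2=\frac{\alpha\overline a}{(1-\lambda)N}\sum_{i\in I^0}\sum_{h\in\cH}
\frac1{n_h}\sum_{j\in I_h}\delta_{ij}\Big(\frac{\alpha\underline a}{2N}\Big).
\]
The first measure involves only correlations of the $B_j$. The second is useful
when there are many groups. If each hypothesis lies in at most $\ell$ groups and
$\sum_j\delta_{ij}\le\Delta$ for all $i\in I^0$, then
$\xi_2\le\alpha\overline a\ell\Delta/\{(1-\lambda)\min_hn_h\}$, whatever the number
of groups.

\begin{defn}[Rounded DA-Gen-GBH]\label{d3}
Let $\hat\xi>0$ be a constant or a random variable, and let
$U\sim\mathrm{Uniform}(0,1)$, with $\bP$, $\hat\xi$ and $U$ independent. Put
$\beta=\min(\hat\xi^{1/2},\alpha/2)$, $\eta=\hat\xi/\beta$ and
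\[
[x]=\min\left\{\eta\big(U+\lceil x/\eta-U\rceil\big),\ \frac1{1-\lambda}\right\}.
\]
The procedure is the weighted BH at level $\alpha-\beta$ with
$a_i=a_i([\hat{\bpi}])$, the rounding being applied to each coordinate.
\end{defn}

Thus the estimates are rounded up to a randomly shifted grid of mesh $\eta$, and
$x\le[x]\le x+\eta$ on $[0,1/(1-\lambda)]$.

\begin{thm}\label{t4}
Under Condition \ref{c1}, the Rounded DA-Gen-GBH controls the FDR at level
$\alpha$ whenever $E(\xi/\hat\xi)\le1$. In particular, $\hat\xi$ may be any known
upper bound on $\xi$.
\end{thm}

\subsubsection{Comparison with the oracle}
Let $h_0,h_1,\ldots$ be the chain of groups leading from the whole set $h_0$ to a
terminal group $g$. The oracle group weight $w_g(\bx)$ of Nandi and Sarkar (2021)
is the last term of the recursion
\[
w_{h_0}=x_{h_0},\qquad
w_{h_l}=\frac{x_{h_0}(1-x_{h_0})}{w_{h_{l-1}}}\cdot\frac{x_{h_l}}{1-x_{h_l}} .
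\]
Fix $\epsilon\in(0,1/4)$, and let $\bar{\bx}$ be $\bx$ with its coordinates
truncated to $[\epsilon,1-\epsilon]$. For $g\in\cG_s$ define
\begin{equation}\label{rule}
u_g(\bx)=\frac{N}{S\,w_g(\bar{\bx})}
\left(\sum_{g'\in\cG_s}\frac{n_{g'}\max(x_{g'},\epsilon)}{w_{g'}(\bar{\bx})}\right)^{-1}.
\end{equation}
For $\bp\in[\epsilon,1-\epsilon]^{\cH}$, the weighted BH with $a_i(\bp)$ is exactly
the Oracle Gen-GBH computed from the proportions $\bp$.

\begin{thm}\label{t5}
Suppose each hypothesis lies in at most $\ell$ groups. Rule (\ref{rule}) satisfies
Condition \ref{c1}, with $\underline a,\overline a$ depending only on
$\epsilon,\lambda,L,\ell$. For every $\bp\in[\epsilon,1-\epsilon]^{\cH}$ and every
outcome, the Rounded DA-Gen-GBH with this rule rejects each hypothesis that the
Oracle Gen-GBH computed from $\bp$ rejects at level
\[
(\alpha-\beta)\exp\left\{-\frac{8L+3}{\epsilon}
\Big(\eta+\max_{h\in\cH}|\hat\pi_h-p_h|\Big)\right\}.
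\]
\end{thm}

For small $\hat\xi$ we have $\beta=\eta=\hat\xi^{1/2}$. Apart from the error in
estimating the proportions, the loss of level is therefore of order
$\hat\xi^{1/2}$.

\subsubsection{Optimality of the rate}
The loss with fixed shares was linear in a standard deviation, whereas here it is
a square root. This difference cannot be removed. Take $\lambda=1/2$ and two
disjoint groups of size $2n$. The plug-in version of the oracle is
\[
a_g^{\rm plug}=\frac{1-\hat\pi_g}{\hat\pi_g(1-\hat\pi)},\qquad
\hat\pi=\frac{\hat\pi_1+\hat\pi_2}{2}.
\]
Call a level $\alpha$ weighted BH procedure \emph{$\nu$-close} if it has the
following two properties. Its $a_i$ take a common value $a_g$ in group $g$, which
depends only on $(A_1,A_2)$ and on randomness independent of $\bP$. Also,
$|a_g/a_g^{\rm plug}-1|\le\nu$ whenever $\hat\pi_1,\hat\pi_2\in[1/4,3/4]$.

For small constant $\hat\xi=\xi_0$, the Rounded DA-Gen-GBH with rule (\ref{rule}) is
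$O(\xi_0^{1/2})$-close, once its reduced level is absorbed into the $a_i$. This
follows from the proof of Theorem \ref{t5}.

\begin{thm}\label{t6}
Let $\alpha<1/4$. There is $K=K(\alpha)>0$ such that the following hold for each
$\xi_0\in(0,1)$, over the class of models satisfying Assumptions \ref{a1} and
\ref{a2} with $\xi_1\le\xi_0$.
\begin{enumerate}
\item[(a)] For all large $n$, no $K\xi_0^{1/2}$-close procedure controls the FDR at
level $\alpha$.
\item[(b)] The worst-case FDR of the plug-in procedure has limit inferior at least
$2\alpha-\alpha^2$ as $n\to\infty$.
\end{enumerate}
\end{thm}

\subsection{Normal statistics with unknown correlations}

Let $X^{(1)},\ldots,X^{(k)}$, $k\ge4$, be i.i.d.\ $N$-variate normal vectors with
means $\mu_i$, unit variances and unknown correlations $\rho_{ij}\ge0$. We test
$\mu_i=0$ against $\mu_i>0$ with $P_i=1-\Phi(\sqrt k\,\bar X_i)$. These p-values are
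PRDS (Benjamini and Yekutieli, 2001). Define
\[
\hat v_h^2=\frac1{k-3}\sum_{r=1}^k\Big\{\sum_{i\in I_h}(X_i^{(r)}-\bar X_i)\Big\}^2,
\qquad \bar\rho_h=\frac1{n_h^2}\sum_{i,j\in I_h}\rho_{ij}.
\]

\begin{thm}\label{t7}
For every such correlation matrix, both of the following control the FDR at level
$\alpha$:
\begin{enumerate}
\item[(a)] the Corrected DA-Gen-GBH with $b_g=c_g=\hat v_g/(2\sqrt{\alpha_g})$;
\item[(b)] the Rounded DA-Gen-GBH with
$\hat\xi=\sum_{h\in\cH}\hat v_h/\{2(1-\lambda)n_h\}$.
\end{enumerate}
Use rule (\ref{rule}) in (b). Keep $\alpha,\epsilon,L$ fixed, let all
$\pi_h^0\in[\epsilon,1-\epsilon]$, and suppose that
\[
\xi^*=\sum_{h\in\cH}\frac{\bar\rho_h^{1/2}}{2(1-\lambda)}\to0,\qquad
e^*=\max_{h\in\cH}(E\hat\pi_h-\pi_h^0)\to0 .
\]
Then the procedure rejects everything that the Oracle Gen-GBH rejects at a level
$\alpha-O_P(\sqrt{\xi^*}+e^*)$.
\end{thm}

\begin{note}\rm
Here $\lambda$ may vary with $N$. If the non-null means are bounded away from zero,
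then $e^*\to0$ as $\lambda\to1$. So with a bounded number of groups, the oracle
level is attained for $\lambda\to1$ slowly enough whenever the average
correlations tend to zero, at any rate.
\end{note}

\section{Numerical illustrations}

The figures below are evaluations of the bounds, not simulations. We take
$\alpha=0.05$, $\lambda=1/2$ and one-sided normal tests with non-negative
correlations.

\medskip\noindent{\bf Dependence across groups.}
In the simulation model of Nandi and Sarkar (2021), the terminal groups are the
rows of a matrix. Statistics in a row have correlation $\rho_{L2}$, and those in a
column have correlation $\rho_{L1}$. If $\rho_{L2}=0$, Theorem \ref{t1} shows that
their procedure controls the FDR, unchanged, for every $\rho_{L1}\ge0$.

\medskip\noindent{\bf Serial dependence within groups.}
We show in the Appendix that, for $\rho_{ij}<1$,
\begin{equation}\label{gauss}
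\delta_{ij}(t)\le\frac{0.57\,\rho_{ij}}{\sqrt{1-\rho_{ij}^2}}
\left\{\sqrt{\log\frac1t}+\sqrt{\log\frac1{1-\lambda}}\right\}.
\end{equation}
Take $122$ terminal groups of size $n_g=15616$, as in their EEG analysis, with
equal shares. Suppose that $\rho_{ij}\le2^{-|i-j|}$ when the members of a group are
numbered consecutively. Keep $c_g=1$ and set $b_g=n_g/4$, so that no null proportion
is estimated below $1/2$. Then (\ref{gauss}) and $\delta_{ij}\le1$ give
$D_g\le5n_g$. Theorem \ref{t1} yields $\FDR\le0.05(1+40/15616)<0.0502$.

\medskip\noindent{\bf Dependence between all pairs.}
For a single group with average correlation at most $0.001$, we may take
$\tau^2=0.001$, so that $\kappa<0.138$. If $\hat\pi=0.7$, the BH procedure may be run
at level $0.059$. If $\hat\pi=0.5$, it may be run at level $0.078$.

\section{Conclusion}

Data-adaptive weighting of multi-way classified hypotheses is possible under the
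same positive dependence that the oracle procedure tolerates, given a bound on,
or an independent estimate of, the average pairwise dependence. Estimating a null
proportion costs an amount of order the square root of the average correlation.
Estimating the shares as well costs its fourth root.

The results have limits. The exact constant is shown to be optimal only for a
single group, and Theorem \ref{t6} concerns weighted BH procedures based on group
counts. The procedure with estimated shares is randomized, and the constant in
Theorem \ref{t5} is crude. Theorem \ref{t7} assumes known variances and one-sided
tests, so it does not cover $t$-statistics.

\appendix
\section{Proofs}

We twice use Chebyshev's covariance inequality: a non-decreasing and a
non-increasing function of the same real random variable have non-positive
covariance.

\subsection{Proof of Lemma \ref{l1}}
Let $t_1<\cdots<t_m$ be the values of $T$. Put $\psi_0=\Lambda$ and
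$\psi_r=\Lambda+\phi\one(T\le t_r)$. Each $\psi_r$ is non-decreasing in $\bP$,
$\psi_m=\Lambda+\phi$, and $\psi_r-\psi_{r-1}=\phi\one(T=t_r)\ge0$. Since
$\Pr(P_i\le t_r)\le t_r$,
\[
E\left[\frac{\phi\one(P_i\le T)}{T}\right]
\le\sum_{r=1}^m\big(E_{i,t_r}\psi_r-E_{i,t_r}\psi_{r-1}\big).
\]
With $t_0=t$, Assumption \ref{a2} gives
$E_{i,t_r}\psi_{r-1}\ge E_{i,t_{r-1}}\psi_{r-1}$. The sum is therefore at most
$E_{i,t_m}\psi_m-E_{i,t}\psi_0\le E\psi_m-E_{i,t}\Lambda$. For the last statement
take $\Lambda=-\phi$, so that $\Lambda+\phi\one(T\le x)=-\phi\one(T>x)$ is
non-decreasing. \hfill$\square$

\subsection{Proof of Theorem \ref{t1}}
Let $f_g(x)=1/\max(x+c_g,b_g)$. The $a_i$ are non-increasing in $\bP$, and hence so
are $R$ and the $T_i$. Also $T_i\ge t_g$ for $i\in I_g$. Applying Lemma \ref{l1} to
each term of $a_i$ in (\ref{fdr}) gives
\[
\FDR\le\sum_{g\in\cG}\alpha_g(1-\lambda)\sum_{i\in I_g^0}E_{i,t_g}f_g(A_g).
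\]
Fix $g$ and let $C_i=\sum_{j\in I_g^0\setminus J_{gi}}B_j\le A_g$. The function $f_g$
is non-increasing and Lipschitz with constant $b_g^{-2}$. Thus
$f_g(C_i)+b_g^{-2}C_i$ is non-decreasing in $\bP$, and (\ref{order}) gives
\[
E_{i,t_g}f_g(A_g)\le E_{i,t_g}f_g(C_i)
\le E_i^+f_g(C_i)+b_g^{-2}\sum_{j\in I_g^0\setminus J_{gi}}\delta_{ij}(t_g).
\]
Because $C_i+c_g\ge A_g^0$,
\[
(1-\lambda)\sum_{i\in I_g^0}E_i^+f_g(C_i)=E\sum_{i\in I_g^0}B_if_g(C_i)
\le E\sum_{i\in I_g^0}\frac{B_i}{\max(A_g^0,1)}\le1 .
\]
This proves the bound.

For null $i,j$, (\ref{order}) shows that $\Pr(P_i\le x,P_j\le y)-xy\ge0$ on
$[0,1]^2$. This continuous function integrates to $\mathrm{Cov}(P_i,P_j)$. Hence
uncorrelated null pairs are independent (Lehmann, 1966) and have $\delta_{ij}=0$.
Taking $J_{gi}=\{i\}$ gives $D_g=0$. \hfill$\square$

\subsection{Proof of Theorem \ref{t2}}
First let the offsets be fixed. Divide the false discovery proportion among the
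terminal groups by setting
\[
F_g=\sum_{i\in I_g^0}\frac{\one(P_i\le T_i)}{\max(R,1)}\cdot
\frac{N\gamma_g}{\hat n_g\,a_i}.
\]
Then $\sum_gF_g=V/\max(R,1)$, so $0\le F_g\le1$. Moreover,
$F_g\hat n_g=\alpha_g\sum_{i\in I_g^0}\one(P_i\le T_i)/T_i$. Lemma \ref{l1} with
$\phi=1$ gives $E(F_g\hat n_g)\le\alpha_g|I_g^0|$. Write
$\mu=EA_g^0=(1-\lambda)|I_g^0|$ and $q=EF_g$. Since
$(1-\lambda)\hat n_g\ge A_g^0+c_g$, we obtain
\[
E\{F_g(A_g^0+c_g)\}\le\alpha_g\mu .
\]
As $\mathrm{Var}(F_g)\le q(1-q)$, the Cauchy--Schwarz inequality gives
$E(F_gA_g^0)\ge q\mu-\sigma_g\sqrt{q(1-q)}$. Therefore
\begin{equation}\label{key}
(q-\alpha_g)\mu\le\sigma_g\sqrt{q(1-q)}-qc_g .
\end{equation}

(a) If $q>\alpha_g$, then $I_g^0$ is not empty and the left side of (\ref{key}) is
positive. The right side equals $q\{\sigma_g\sqrt{(1-q)/q}-c_g\}\le0$, a
contradiction. So $EF_g\le\alpha_g$, and we sum over $g$.

(b) Condition on the offsets, so that (\ref{key}) holds for the conditional mean
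$q$ of $F_g$. Inserting $\sigma_g\sqrt q\le\sigma_g^2/(2c_g)+qc_g/2$ and rearranging,
\[
q-\alpha_g\le\frac{c_g}{2\mu+c_g}\left(\frac{\sigma_g^2}{c_g^2}-\alpha_g\right).
\]
The first factor is positive and non-decreasing in $c_g$. The second is
non-increasing and has non-positive mean. By Chebyshev's covariance inequality,
$EF_g\le\alpha_g$. \hfill$\square$

\subsection{Proof of Theorem \ref{t3}}
Since $1-\pi<\kappa$, we can choose $q$ with $\alpha<q<\min(\alpha',\lambda)$ and
$(1-\pi)^2q/(1-q)<\tau^2$. Put $x_0=q(1-\pi)/(1-q\pi)\le q$. Let $f=1/q$ on $[0,x_0]$
and $f=\pi$ on $(x_0,1]$; this is a non-increasing density. The fraction of
p-values below $x_0$ tends to $x_0/q>x_0/\alpha'$. So with probability tending to
one, the BH procedure at level $\alpha'$ rejects all of them. This proves (a).

For (b), consider the following model in which all hypotheses are true. With
probability $q$ the p-values are i.i.d.\ from $f$. Otherwise they are i.i.d.\
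uniform on $(x_0,1]$. Since $1-x_0=(1-q)/(1-q\pi)$, each p-value is uniform on
$(0,1)$.

Let $\phi$ be non-decreasing. Let $\phi_1(x)$ and $\phi_0(x)$ be its means when
$P_i=x$ and the other p-values are drawn from the first and the second component,
respectively. Both are non-decreasing, and $\phi_1\le\phi_0$ because $f$ is the
stochastically smaller density. As $qf(x)$ is non-increasing,
\[
E(\phi\mid P_i=x)=qf(x)\phi_1(x)+\{1-qf(x)\}\phi_0(x)
\]
is non-decreasing in $x$. Thus Assumption \ref{a2} holds.

The mean of $\hat\pi$ is $\pi$ in the first component and $1$ overall. Hence
$\mathrm{Var}(\hat\pi)=(1-\pi)^2q/(1-q)+O(1/N)$, and the model belongs to
$\mathcal P_N(\tau)$ for large $N$. In it, any procedure has
$\FDR=\Pr(R>0)\ge q\Pr_f(R>0)$. So $\FDR\le\alpha$ forces
$\Pr_f(R=0)\ge1-\alpha/q>0$. \hfill$\square$

\subsection{Proof of Theorem \ref{t4}}
Condition on $\hat\xi$ and put $\alpha'=\alpha-\beta\in[\alpha/2,\alpha)$. We show that
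the conditional FDR is at most $\alpha'+\xi/\eta$. For real $y$ and $y'$,
\begin{equation}\label{round}
E\lceil y-U\rceil=y,\qquad
\Pr\big(\lceil y-U\rceil\ne\lceil y'-U\rceil\big)\le|y-y'| .
\end{equation}
The inequality follows from the identity, since the difference of the two
ceilings is an integer of constant sign.

\emph{The bound with $\xi_1$.} Let $\bp=E\hat{\bpi}$. Given $U$, the numbers
$a_i([\bp])$ are non-random. As $\pi_g^0\le p_g\le[p_g]$, Condition \ref{c1} gives
\[
\sum_{i\in I^0}a_i([\bp])=\sum_{g\in\cG}n_g\pi_g^0u_g([\bp])\le N .
\]
The weighted BH at level $\alpha'$ with these numbers thus has FDR at most
$\alpha'$. It coincides with our procedure unless $[\hat{\bpi}]\ne[\bp]$. By
(\ref{round}), this event has probability at most
$\sum_hE|\hat\pi_h-p_h|/\eta\le\xi_1/\eta$.

\emph{The bound with $\xi_2$.} Fix $U$ and $i\in I^0$. Take $\phi=a_i([\hat{\bpi}])$,
let $T=T_i$ be the threshold at level $\alpha'$, and put
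\[
\Lambda=\overline a\sum_{h\in\cH}\lceil\hat\pi_h/\eta-U\rceil .
\]
Then $T$ takes finitely many values, all at least $t=\alpha\underline a/(2N)$.
Increase $\bP$ coordinatewise. If none of the ceilings changes, then no weight
changes, $T$ does not increase, and $\phi\one(T\le x)$ does not decrease. If some
ceiling changes, then $\Lambda$ increases by at least $\overline a$, while
$\phi\one(T\le x)$ stays in $[0,\overline a]$. So Lemma \ref{l1} applies, and
$\phi+\Lambda$ is non-decreasing. With (\ref{order}),
\[
E\left[\frac{a_i\one(P_i\le T_i)}{T_i}\right]
\le E_i^+a_i+\big(E_i^+\Lambda-E_{i,t}\Lambda\big).
\]
By Condition \ref{c1} and $\hat\pi_g\le[\hat\pi_g]$,
\[
\sum_{i\in I^0}E_i^+a_i=\frac{1}{1-\lambda}E\sum_{i\in I^0}B_ia_i
\le E\sum_{g\in\cG}n_g\hat\pi_gu_g([\hat{\bpi}])\le N .
\]
By (\ref{round}), the average of $E_i^+\Lambda-E_{i,t}\Lambda$ over $U$ equals
\[
\frac{\overline a}{\eta(1-\lambda)}\sum_{h\in\cH}\frac1{n_h}\sum_{j\in I_h}\delta_{ij}(t).
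\]
Substitution in (\ref{fdr}) gives the bound $\alpha'+\xi_2/\eta$.

Finally, averaging over $\hat\xi$ gives
$\FDR\le\alpha+E\{\beta(\xi/\hat\xi-1)\}$. Here $\beta>0$ is non-decreasing in
$\hat\xi$, and $\xi/\hat\xi-1$ is non-increasing with non-positive mean. Chebyshev's
covariance inequality completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{t5}}
From (\ref{rule}), $\sum_{g\in\cG_s}n_gx_gu_g(\bx)\le N/S$ for each $s$. The recursion
expresses $\log w_g(\bar{\bx})$ as a signed sum of at most $4L+1$ terms of the form
$\log\bar x_h$ or $\log(1-\bar x_h)$. Each term is at most $\log(1/\epsilon)$ in
absolute value. Together with $N\le\sum_{g\in\cG_s}n_g\le\ell N$, this gives
Condition \ref{c1} with $\underline a=(1-\lambda)\epsilon^{8L+2}/\ell$ and
$\overline a=\ell\epsilon^{-(8L+3)}$.

Each of these terms, and also $\log\max(x_h,\epsilon)$, is Lipschitz with constant
$1/\epsilon$. The logarithm of a sum of positive functions inherits any common
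Lipschitz constant of their logarithms. Hence $\log u_g$ and $\log a_i$ are
Lipschitz in the maximum norm with constant $(8L+3)/\epsilon$. Since
$|[\hat\pi_h]-p_h|\le\eta+|\hat\pi_h-p_h|$, the product $(\alpha-\beta)a_i([\hat{\bpi}])$
is at least $a_i(\bp)$ times the stated level. Monotonicity of the weighted BH
gives the inclusion. \hfill$\square$

\subsection{Proof of Theorem \ref{t6}}
Let $\nu>0$ be smaller than a constant depending only on $\alpha$. The constants $C$
and $C'$ below also depend only on $\alpha$. Limits are taken as $n\to\infty$ and are
uniform over $\nu$-close procedures. Write the critical values in group $g$ as
$\theta_gR/n$, where $\theta_g=\alpha a_g/4$.

\emph{Step 1: a family of models.} In model $Q_z$, $0\le z\le C\nu$, each group has
$n$ true nulls, and these $2n$ p-values are independent and uniform. The other $n$
p-values of group 1 equal a constant $y<1/2$, chosen below. Of the other $n$
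p-values of group 2, the first $\lfloor zn\rfloor$ equal $1$ and the rest equal $1/2$.
Then $\hat\pi_1\to1/2$ and $\hat\pi_2\to1/2+z$. With probability tending to one,
$\theta_g/\theta_g(z)\in[1-2\nu,1+2\nu]$, where
\[
\theta_1(z)=\frac{\alpha}{2(1-z)},\qquad
\theta_2(z)=\theta_1(z)\frac{1-2z}{1+2z}.
\]
We work on this event, which depends only on $(A_1,A_2)$ and the auxiliary
randomness. On it, $\theta_2>\theta_1/2$, and
$\theta_1,\theta_2\ge\theta/2$ with $\theta=\alpha(1-C'\nu)$. All critical values are
below $1/2$, so no false null of group 2 is rejected.

Let $\mathcal D$ be the event that the false nulls of group 1 are rejected, and put
$\Theta=\theta_1/(1-\theta_1-\theta_2)$. By the Glivenko--Cantelli theorem, the number
of null p-values below the critical values of rank $r$ is
$(\theta_1+\theta_2)r+o_P(n)$, uniformly in $r$. On $\mathcal D$ we therefore have
$R=n+(\theta_1+\theta_2)R+o_P(n)$, and so
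\begin{equation}\label{high}
V/R\ge\theta-o_P(1),\qquad \Theta\ge y-o_P(1).
\end{equation}
Conversely, suppose $\Theta$ exceeds $y$ by a fixed margin. Then, with probability
tending to one, at least $r$ p-values lie below the critical values of rank
$r=\lceil ny/\theta_1\rceil$, and $\mathcal D$ occurs.

Let $\Theta(z)$ be $\Theta$ evaluated at $\theta_1(z),\theta_2(z)$. The derivative of
$\log\Theta(z)$ at $0$ is $1-\alpha/(1-\alpha)>0$, and $\Theta$ is within $O(\nu)$ of
$\Theta(z)$. So for $C$ large enough and $y=\Theta(C\nu/2)$, we have
$Q_0(\mathcal D)\to0$ and $Q_{C\nu}(\mathcal D)\to1$. Divide $[0,C\nu]$ into
$J=\lceil C\nu/\xi_0\rceil$ equal steps. For some consecutive points $z'<z$, the
probabilities $p=Q_z(\mathcal D)$ and $p'=Q_{z'}(\mathcal D)$ satisfy
\[
p-p'\ge1/J-o(1).
\]

\emph{Step 2: introducing dependence.} Put $\zeta=y/2$. Let $\mathcal E$ be the event
that, for some $r\ge1$, at least $r$ null p-values are at most
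$\min\{\zeta,\theta r/(2n)\}$. Define the model $Q$ by keeping the same null p-values
and using $z'$ on $\mathcal E$ and $z$ off $\mathcal E$. Every p-value is then a
non-decreasing function of the independent null p-values, so Assumption \ref{a2}
holds. Since $z-z'\le\xi_0$, the sum of the standard deviations of
$\hat\pi_1,\hat\pi_2,\hat\pi$ is at most $3\xi_0/4+o(1)$. Thus $Q$ lies in the class for
large $n$.

Let $\mathcal F$ be generated by the auxiliary randomness and the variables
$\max(P_i,\zeta)$, $i\in I^0$. The event $\mathcal D$ involves only ranks $r$ with
$\theta_1r/n\ge y$, where both critical values exceed $\zeta$. Hence under $Q_z$ or
$Q_{z'}$, the event $\mathcal D$ is determined by $\mathcal F$ on the event of Step 1.

Given $\mathcal F$, the $Y$ null p-values below $\zeta$ are i.i.d.\ uniform on
$(0,\zeta)$. By Simes (1986), the BH procedure at level $u\le1$ applied to i.i.d.\
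uniform variables makes a rejection with probability exactly $u$. Consequently,
\[
\Pr(\mathcal E\mid\mathcal F)=\min\{1,\theta Y/(2n\zeta)\}\to\theta
\quad\text{in probability}.
\]
It follows that $Q(\mathcal D)=(1-\theta)p+\theta p'+o(1)$ and
$Q(\mathcal E\setminus\mathcal D)=\theta(1-p')+o(1)$.

\emph{Step 3: the FDR under $Q$.} On $\mathcal E\setminus\mathcal D$ there is at least
one rejection, because $\theta_g\ge\theta/2$, and all rejections are false. With
(\ref{high}),
\begin{align*}
\FDR&\ge\theta\{(1-\theta)p+\theta p'\}+\theta(1-p')-o(1)
=\theta\{1+(1-\theta)(p-p')\}-o(1)\\
&\ge\alpha(1-C'\nu)\{1+(1-\alpha)/J\}-o(1).
\end{align*}
For (a), take $\nu=K\xi_0^{1/2}$. Then $1/J\ge\xi_0^{1/2}/(CK+1)$, and the limit of the
last bound exceeds $\alpha$ for all $\xi_0\in(0,1)$ once $K$ is small enough. For (b),
the plug-in procedure is $\nu$-close for every $\nu$. Take $\nu\le\xi_0/C$, so that
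$J=1$, and let $\nu\to0$. \hfill$\square$

\subsection{Proof of Theorem \ref{t7}}
Put $v_h^2=n_h^2\bar\rho_h>0$. The $\hat v_h$ are functions of the residuals, so they
are jointly independent of $\bP$. Also $(k-3)\hat v_h^2/v_h^2\sim\chi^2_{k-1}$. Hence
\[
E(v_h^2/\hat v_h^2)=1,\qquad E(v_h/\hat v_h)\le1,\qquad E\hat v_h\le\sqrt3\,v_h .
\]
The correlation between functions of two jointly normal variables is at most the
absolute value of the correlation between the variables (Lancaster, 1957). Thus
$\mathrm{Cov}(B_i,B_j)\le\rho_{ij}/4$, and both $\sd(A_h^0)$ and $\sd(A_h)$ are at most
$v_h/2$. Part (a) now follows from Theorem \ref{t2}(b).

For (b), note that $\xi\le\xi_1\le\xi^*$. The numbers
$\omega_h=v_h/\{2(1-\lambda)n_h\xi^*\}$ sum to one. By convexity of $1/x$,
\[
\frac{\xi^*}{\hat\xi}=\Big(\sum_h\omega_h\frac{\hat v_h}{v_h}\Big)^{-1}
\le\sum_h\omega_h\frac{v_h}{\hat v_h}.
\]
So $E(\xi/\hat\xi)\le1$ and Theorem \ref{t4} applies. Finally,
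$E\hat\xi\le\sqrt3\,\xi^*$ and $E\max_h|\hat\pi_h-\pi_h^0|\le\xi^*+e^*$. The last claim
follows from Theorem \ref{t5} with $p_h=\pi_h^0$. \hfill$\square$

\subsection{Proof of (\ref{gauss})}
Let $Z_i$ be the standard normal statistic of the true null $i$. As a function of
$x$, $\Pr(P_j>\lambda\mid Z_i=x)$ is non-increasing and Lipschitz with constant
$\rho_{ij}\{2\pi(1-\rho_{ij}^2)\}^{-1/2}$. The law of $Z_i$ given $P_i\le t$ is
stochastically larger than its law given $P_i>\lambda$. So $\delta_{ij}(t)$ is at most
this constant times $E_{i,t}Z_i-E_i^+Z_i$.

For an event $\mathcal A$ and real $u$, Jensen's inequality gives
$\exp\{uE(Z_i\mid\mathcal A)\}\le e^{u^2/2}/\Pr(\mathcal A)$. Hence
$|E(Z_i\mid\mathcal A)|\le\sqrt{2\log\{1/\Pr(\mathcal A)\}}$. Apply this to both
conditioning events and use $\pi^{-1/2}<0.57$. \hfill$\square$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
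\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate:
a practical and powerful approach to multiple testing.
\emph{J. R. Stat. Soc. B} 57, 289--300.
\item Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery
rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.
\item Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for
FDR control. \emph{Electron. J. Stat.} 2, 963--992.
\item Blanchard, G. and Roquain, E. (2009). Adaptive false discovery rate control
under independence and dependence. \emph{J. Mach. Learn. Res.} 10, 2837--2871.
\item Durand, G. (2019). Adaptive p-value weighting with power optimality.
\emph{Electron. J. Stat.} 13, 3336--3385.
\item Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery
rate control under dependence. \emph{Ann. Statist.} 50, 3091--3118.
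\item Goeman, J. (2026). A uniform improvement of the Benjamini--Hochberg procedure
via e-closure. arXiv:2606.01854.
\item Guo, W. and Sarkar, S. (2020). Adaptive controls of FWER and FDR under block
dependence. \emph{J. Statist. Plann. Inference} 208, 13--24.
\item He, L. and Sarkar, S. K. (2013). On improving some adaptive BH procedures
controlling the FDR under dependence. \emph{Electron. J. Stat.} 7, 2683--2701.
\item Heesen, P. and Janssen, A. (2015). Inequalities for the false discovery rate
(FDR) under dependence. \emph{Electron. J. Stat.} 9, 679--716.
\item Hu, J. X., Zhao, H. and Zhou, H. H. (2010). False discovery rate control with
groups. \emph{J. Amer. Statist. Assoc.} 105, 1215--1227.
\item Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple
testing. \emph{J. R. Stat. Soc. B} 83, 720--751.
\item Ignatiadis, N., Wang, R. and Ramdas, A. (2026). Tiny but uniform improvements
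of adaptive BH procedures via compound e-values. arXiv:2603.21424.
\item Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility
in learning. \emph{Proc. 54th ACM Symposium on Theory of Computing}.
\item Lancaster, H. O. (1957). Some properties of the bivariate normal distribution
considered in the form of a contingency table. \emph{Biometrika} 44, 289--292.
\item Lehmann, E. L. (1966). Some concepts of dependence.
\emph{Ann. Math. Statist.} 37, 1137--1153.
\item Li, A. and Barber, R. F. (2019). Multiple testing with the structure-adaptive
Benjamini--Hochberg algorithm. \emph{J. R. Stat. Soc. B} 81, 45--74.
\item MacDonald, P., Liang, K. and Janssen, A. (2019). Dynamic adaptive procedures
that control the false discovery rate. \emph{Electron. J. Stat.} 13, 3009--3024.
\item Nandi, S. and Sarkar, S. K. (2021). Controlling the false discovery rate in
complex multi-way classified hypotheses. arXiv:2105.10839.
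\item Nandi, S., Sarkar, S. K. and Chen, X. (2021). Adapting to one- and two-way
classified structures of hypotheses while controlling the false discovery rate.
\emph{J. Statist. Plann. Inference} 215, 95--108. Cited as numbered in
arXiv:1812.06551.
\item Newman, C. M. (1980). Normal fluctuations and the FKG inequalities.
\emph{Comm. Math. Phys.} 74, 119--128.
\item Nguyen, D. T. and Fithian, W. (2025). Controlling the false discovery rate under
a non-parametric graphical dependence model. arXiv:2506.24126.
\item Oh, S. (2026). Certifying a sufficient Gaussian dependence regime for learned
weighted FDR control. arXiv:2611.33892.
\item Sarkar, S. K. (2008). On methods controlling the false discovery rate.
\emph{Sankhy\=a A} 70, 135--168.
\item Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of
significance. \emph{Biometrika} 73, 751--754.
\item Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control,
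conservative point estimation and simultaneous conservative consistency of false
discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66, 187--205.
\item Zhang, F. and Chen, X. (2019). An FDR upper bound for an adaptive one-way GBH
procedure under exchangeability. arXiv:1910.10868.
\end{list}}

\end{document}
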